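# Optimal Task Allocation without a Merchant: Counting the Price Escalations of Tâtonnement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Market-based assignment algorithms avoid data dependence by having a merchant find a group of conflicted tasks and raise their prices together. We ask what happens without the merchant, when all prices rise at once in continuous time, each at a rate set only by the demand for its own task. Suppose that there are $n$ robots, at least $n$ tasks, and one common rule, which holds a price fixed up to unit demand and raises it faster as demand grows. For arbitrary real utilities, the prices then reach the minimal equilibrium along a polygonal path with at most $n(n-1)/2$ segments. This bound is attained for every $n$ and every rule. With $k$ different rules, $k$ fixed, the worst case over utilities and rules is $\Theta(n^{k+1})$. With no limit on $k$ it is $2^{\Theta(n)}$, even if every rate is proportional to excess demand. For the common rule that equates rate with excess demand, a round-robin auction with increment $\eta$ stays within $n^2\eta$ of the path at all times. A polynomial bound for a common rule also holds for robots that take bundles of tasks with gross substitutes valuations.**

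## I. Introduction

Prices are a convenient way to divide tasks among robots. Each robot selects the task that is most profitable to it, and contested tasks become more expensive until the conflicts disappear. If prices are raised one at a time, as in Bertsekas's AUCTION algorithm [3], the number of adjustments depends on the utilities. Liu and Shell [13] remove this dependence with a *merchant*, who assembles a clique of conflicted robots and raises the prices of all their tasks by a common amount. An optimal assignment results after $O(n^2)$ such escalations.

The merchant is also a bottleneck. Liu and Shell note that several conflicts can be treated concurrently, but that one must wait whenever two of them involve the same robot. They illustrate their method with balls in connected containers, where the merchant selects which containers to heat. The illustration suggests a question: *if every crowded container heats itself, with nobody selecting groups and nobody waiting, how many escalations occur?*

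Groups still form in this process. A robot that is indifferent between two tasks divides its demand between them, which can lock their prices together. However, the groups move at different speeds, overtake one another, merge and split, so the usual argument about a growing clique does not apply.

We show that the answer depends on how many different rules the tasks use to convert demand into a rate of increase. With one rule, the worst case is exactly $n(n-1)/2$ escalations (Theorems 4.1 and 5.1), the same order as with a merchant. The reason is that the loads define a concave lattice polygon which loses a vertex at every change of direction. Each additional rule raises the worst-case exponent by one, and linear rules with unrelated slopes can produce exponentially many escalations (Theorem 5.2). These results count straight segments of the price path. The time needed to traverse them still depends on the utilities.

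## II. Related Work

### A. Coordinated Price Escalation

Demange, Gale and Sotomayor [6] compute minimal equilibrium prices by raising overdemanded sets of items. Gul and Stacchetti [10] and Ausubel [2] extend this approach to gross substitutes. Recent work describes which sets may be raised [17] and how to find them quickly [7]. With long steps, the number of adjustments is bounded independently of the valuations [20], as it is in [13]. All these methods compute a set centrally and move its prices at one speed.

### B. Uncoordinated Price Adjustment

Letting each price follow its own excess demand is the classical *tâtonnement* [18]. The work closest to our model is that of Milgrom and Strulovici [15], who treat continuous clock auctions for substitutes as differential inclusions and prove convergence. Convergence is therefore not our contribution. Our comparison lemma is a form of the maximum-norm argument of Arrow, Block and Hurwicz [1]. The balanced loads that we use, and their description by level sets, go back to Fujishige [8] and Hajek [11].

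With linear rules the process is a gradient flow of a polyhedral function. General results on such flows give finitely many segments, or bounds exponential in the number of linear pieces [4], [19]. We know of no earlier polynomial bound for the present process. Exponentially long paths are known for the Lasso [14] and for fluid queuing networks [5]. Our lower bound shares with those constructions the idea of multiplying oscillations across separated scales. Sharifnassab, Tsitsiklis and Golestani [19] bound the effect of perturbations on polyhedral gradient flows by a system-dependent constant. Section VI gives an explicit bound of this kind for an auction.

## III. Preliminaries

There is a set $R$ of $n\ge2$ robots and a set $T$ of $m\ge n$ tasks. Robot $i$ has utility $u_{ij}\in\mathbb R$ for task $j$. At prices $p$, its *preferred choices* are

$$D_i(p)=\operatorname{argmax}_{j\in T}\{u_{ij}-p_j\}.$$

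We call $p\ge0$ an *equilibrium* if the robots can be given distinct preferred choices so that every unassigned task has price zero. By linear programming duality, such an assignment maximizes total utility.

***Definition** 3.1:* A <u>split</u> at $p$ gives each robot $i$ a probability distribution $(x_{ij})_j$ on $D_i(p)$. The <u>load</u> of task $j$ is $x_j=\sum_i x_{ij}$. We write $x(S)=\sum_{j\in S}x_j$.

***Definition** 3.2:* A <u>rule</u> is a continuous function $g:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1]$ and is strictly increasing and unbounded on $[1,\infty)$. It is <u>linear</u> if $g(x)=\kappa(x-1)^+$ for some $\kappa>0$.

Each task $j$ has a rule $g_j$. Let $h_j$ be the inverse of its restriction to $[1,\infty)$, so that $h_j(\lambda)$ is the load needed to sustain speed $\lambda$.

***Definition** 3.3:* A <u>price flow</u> is a Lipschitz path $p(t)$, $t\geq0$, with $p(0)=0$ such that, for almost every $t$, some split $x$ at $p(t)$ satisfies

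$$\dot p_j=g_j(x_j)\qquad\forall j\in T. \tag{1}$$

An <u>escalation</u> is a maximal time interval, of positive length, on which $\dot p$ is constant and nonzero.

The definition does not prescribe how an indifferent robot divides its demand. We will see that the prices are determined nonetheless.

***Definition** 3.4:* A split $x$ at $p$, with speeds $v_j=g_j(x_j)$, is <u>balanced</u> if $x_{ij}>0$ implies $v_j\le v_l$ for all $l\in D_i(p)$.

***Definition** 3.5:* Robot $i$ is <u>captive</u> to $S\subseteq T$ if $D_i(p)\subseteq S$. The number of such robots is $c_p(S)$.

## IV. The Price Flow

***Theorem** 4.1:* Suppose that the tasks use at most $k$ distinct rules. There is exactly one price flow. It makes at most

$$\min\left\{\binom{n+k}{k+1}-n,\ \ n2^n\right\}$$

escalations and then rests at the componentwise minimal equilibrium. For $k=1$, it makes at most $n(n-1)/2$ escalations.

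We construct a flow, show that it is unique, and then count its segments.

### A. Description

***Lemma** 4.1:* Given a split $x^\circ$ at $p$, there is a balanced split $x$ at $p$ with $x_j\ge\min\{1,x_j^\circ\}$ for all $j$.

*Proof:* Among the splits that satisfy these inequalities, minimize $\sum_j\int_0^{x_j}g_j$. Suppose that $x_{ij}>0$, $l\in D_i(p)$ and $v_j>v_l$. Then $x_j>1$. Moving a little of robot $i$'s weight from $j$ to $l$ preserves the inequalities and lowers the objective, a contradiction. ∎

**Algorithm IV.1** TRACE_FLOW

1. Set $s:=0$ and $p^0:=0$. Choose a balanced split $x^0$ at $p^0$.
2. Set $v^s_j:=g_j(x^s_j)$. If $v^s=0$, stop.
3. Over all triples $(i,j,l)$ with $x^s_{ij}>0$ and $v^s_j>v^s_l$, compute
$$\delta_s:=\min\frac{(u_{ij}-p^s_j)-(u_{il}-p^s_l)}{v^s_j-v^s_l}.$$
4. Move with velocity $v^s$ for time $\delta_s$, reaching $p^{s+1}$.
5. Apply Lemma 4.1 at $p^{s+1}$ with $x^\circ=x^s$ to obtain $x^{s+1}$. Increase $s$ and return to Step 2.

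A triple exists in Step 3 because some load exceeds 1 and, since $m\ge n$, some other load is below 1. Balance gives $\delta_s>0$. By the choice of $\delta_s$, the matrix $x^s$ remains a split throughout Step 4, including at $p^{s+1}$. Thus the path satisfies (1). Step 5 also maintains the property

$$p_j>0\ \Longrightarrow\ x_j\ge1. \tag{2}$$

For example, take $g_j(x)=(x-1)^+$ and utility rows $(10,0,0)$, $(6,3,0)$, $(4,2,0)$. The loads are successively $(3,0,0)$, $(2,1,0)$ and $(\frac32,\frac32,0)$. The prices pass through $(2,0,0)$ and $(3,0,0)$ and stop at $(5,2,0)$. During the last escalation, the second robot holds the first two tasks together as a group.

### B. Analysis: Uniqueness

Call a Lipschitz path $q$, with any starting point, a *$\rho$-path* if at almost every time some split $y$ at $q$ satisfies $|\dot q_j-g_j(y_j)|\le\rho$ for all $j$.

***Lemma** 4.2:* If $p$ is a $0$-path and $q$ is a $\rho$-path, then $\max_j(q_j-p_j)$ and $\max_j(p_j-q_j)$ each grow at rate at most $\rho$.

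*Proof:* Let $\Delta=\max_j(q_j-p_j)$. Consider a time $t>0$ at which $\Delta,p,q$ are differentiable and the splits $x,y$ exist. Let $S$ be the set of maximizing tasks, so that $\dot\Delta=\dot q_j-\dot p_j$ for every $j\in S$. If $j\in S\cap D_i(q)$ and $l\notin S$, then

$$u_{ij}-p_j=u_{ij}-q_j+\Delta\ge u_{il}-q_l+\Delta>u_{il}-p_l .$$

Every robot with weight on $S$ under $y$ is therefore captive to $S$ at $p$, and $y(S)\le x(S)$. Choose $j\in S$ with $y_j\le x_j$. Then $\dot\Delta\le g_j(y_j)+\rho-g_j(x_j)\le\rho$. The other case is symmetric. ∎

Taking $\rho=0$ proves uniqueness.

### C. Analysis: Number of Escalations and Optimality

For $\lambda>0$, write $h_\lambda(S)=\sum_{j\in S}h_j(\lambda)$. Every split $x$ at $p$ and every $S\subseteq T$ satisfy

$$c_p(S)-h_\lambda(S)\ \le\ x(S)-h_\lambda(S)\ \le\ \sum_{j\in T}\bigl(x_j-h_j(\lambda)\bigr)^+. \tag{3}$$

If $x$ is balanced, both inequalities are equalities for $S=\{j:v_j>\lambda\}$. Indeed, a robot with weight on this set is captive to it, and $v_j>\lambda$ exactly when $x_j>h_j(\lambda)$. Hence

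$$\Phi_s(\lambda):=\max_{S}\{c_{p^s}(S)-h_\lambda(S)\}=\sum_j\bigl(x^s_j-h_j(\lambda)\bigr)^+. \tag{4}$$

***Lemma** 4.3:* If $v^s\neq0$, then $\Phi_{s+1}\le\Phi_s$ everywhere. Moreover, there is a $\lambda_s>0$ such that $\Phi_{s+1}(\lambda_s)<\Phi_s(\lambda_s)$ and the set $S^s=\{j:v^s_j>\lambda_s\}$ is nonempty.

*Proof:* Since $x^s$ is a split at $p^{s+1}$, inequality (3) at $p^{s+1}$ gives the first claim.

Let $(i,j,l)$ attain the minimum in Step 3, so that $l\in D_i(p^{s+1})$. Choose $\lambda_s\in(v^s_l,v^s_j)$ different from every coordinate of $v^s$. Apply (3) to $x^s$ at $p^{s+1}$ with $\lambda=\lambda_s$. For $S\ne S^s$, the second inequality is strict, since no term $x^s_{j'}-h_{j'}(\lambda_s)$ is zero. For $S=S^s$, the first is strict, since robot $i$ has weight on $S^s$ but is no longer captive to it. ∎

*Proof of Theorem 4.1:* By (4), $\Phi_s$ is determined by $v^s$. Consecutive velocities therefore differ, and the steps of the algorithm are exactly the escalations.

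Define the *signature* of step $s$ as $(n_1,\dots,n_k;c)$, where $n_a$ counts the tasks of $S^s$ that use rule $a$, and $c=c_{p^s}(S^s)$. The signature determines the function

$$F_s(\lambda)=c_{p^s}(S^s)-h_\lambda(S^s).$$

For every later step $s'$,

$$F_{s'}(\lambda_s)\le\Phi_{s'}(\lambda_s)\le\Phi_{s+1}(\lambda_s)<\Phi_s(\lambda_s)=F_s(\lambda_s).$$

Thus no signature occurs twice. Since $c=x^s(S^s)>|S^s|$, every signature satisfies $1\le\sum_a n_a<c\le n$. The number of possibilities is

$$\sum_{c=1}^n\left[\binom{c-1+k}{k}-1\right]=\binom{n+k}{k+1}-n .$$

In particular, the algorithm stops. By (2), at most $n$ tasks ever have positive prices. All the sets $S^s$ lie among these tasks, and the pairs $(S^s,c)$ are distinct, which gives the bound $n2^n$.

At termination, $x_j\le1$ for all $j$, with equality whenever $p_j>0$. The splits with these properties form a nonempty face of a bipartite matching polytope. One of them is therefore integral, and $p$ is an equilibrium. Finally, every equilibrium $p^*$ is a constant $0$-path with $p(0)\le p^*$. Lemma 4.2 gives $p(t)\le p^*$ for all $t$. ∎

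With one rule, the proof has a geometric reading. Sort the tasks by decreasing speed and plot their cumulative load. Over the moving tasks, this is a concave polygon with integer vertices. Every escalation ends with the permanent loss of a vertex, and only $n(n-1)/2$ lattice points are available.

## V. Worst-Case Markets

In this section we allow $u_{ij}=-\infty$. A robot is *dedicated* to a task if it has finite utility for that task alone. All constructions run for a bounded time, during which prices are bounded, so $-\infty$ can be replaced by a sufficiently negative number. A construction with more robots than tasks is completed with tasks that nobody wants.

### A. One Rule

The next lemma shows that a shrinking sequence of lattice polygons can be realized by a market.

***Lemma** 5.1:* Let tasks $1,\dots,M$ share a rule $g$, and let each have $b\geq0$ dedicated robots. Let $C^0\ge C^1\ge\dots\ge C^{N-1}$ be concave, nondecreasing polygonal functions on $[0,M]$, with integer vertices, each running from $(0,0)$ to $(M,n')$. There are utilities for $n'$ further robots such that, for $0\le s<N$, the flow has velocity

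$$v^s_j=g\bigl(b+C^s(j)-C^s(j-1)\bigr)\quad\text{during }(s,s+1).$$

*Proof:* Let $p$ be the path from $0$ with these velocities, and put $\theta_j=p_j-p_{j+1}$. By concavity, $\theta_j$ is nondecreasing. It is constant on $[s,s+1]$ unless $C^s$ has a vertex at $j$, in which case $C^s(j)$ is an integer.

For $1\le i\le n'$, let $t_{ij}$ be the first $s$ with $C^s(j)<i$, or $N$ if there is none. Choose utilities with

$$u_{ij}-u_{i,j+1}=\theta_j(t_{ij}).$$

Fix $t\in(s,s+1)$. There are two observations.

- If $C^s(j)<i$, then $t_{ij}\le s$. So robot $i$ weakly prefers $j+1$ to $j$.
- If $C^s(j)>i-1$, then robot $i$ weakly prefers $j$ to $j+1$. This is immediate when $t_{ij}>s$. Otherwise $i-1<C^{s'}(j)<i$ for $t_{ij}\le s'\le s$, so $\theta_j$ is constant on $[t_{ij},s+1]$.

Let $x_{ij}$ be the length of $[i-1,i]\cap[C^s(j-1),C^s(j)]$. If $x_{ij}>0$, the first observation applies to all indices below $j$, and the second to all indices from $j$ onward. Hence $j\in D_i(p(t))$. Together with the dedicated robots, this is a split with the required loads. By Lemma 4.2, $p$ is the flow. ∎

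***Theorem** 5.1:* For every $n\ge2$ and every common rule, some market with $n$ robots and $n$ tasks has exactly $n(n-1)/2$ escalations.

*Proof:* Take $M=n'=n$ and $b=0$. Start with the $n(n-1)/2$ lattice points $(a,c)$ satisfying $1\le a<c\le n$. While any remain, record the upper concave envelope of these points together with $(0,0)$ and $(n,n)$. Then delete its leftmost interior vertex. The recorded envelopes satisfy Lemma 5.1.

When the vertex to be deleted is $(a,c)$, tasks $1,\dots,a$ each have load $c/a>1$, so the velocity is nonzero. The deletion lowers their total load, so at least one of their speeds changes. There are therefore $n(n-1)/2$ escalations, and Theorem 4.1 allows no more. ∎

### B. Several Rules

***Theorem** 5.2:* There are markets with $n$ robots and $n$ tasks in which the number of escalations is:

1. $\Omega(n^{k+1})$, using at most $k$ rules, for each fixed $k$;
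2. $\Omega(n^{k})$, using at most $k$ linear rules, for each fixed $k$;
3. $2^{\Omega(n)}$, using only linear rules.

The rules may depend on $n$.

The construction has integer parameters $L,r\ge2$ and $K\ge1$, and a small parameter $\varepsilon>0$. We first make a price oscillate about $L^2$ times around a linear trend. Each of $K$ further layers then multiplies the number of oscillations by $r$. Constants in $O(\cdot)$ may depend on everything except $\varepsilon$.

**Step 1: two oscillators.** Let $M=3L+3$. For $2\le e\le L+1$, $1\le a\le L$ and $\ell\in\{L,L+1\}$, let $E$ be the polygonal function through

$$(0,0),\ (1,e-1),\ (a,e),\ (a+\ell,e+1),\ (2L+1,e+1),\ (M,0).$$

Omit the second point if $a=1$. This function is concave, and its slopes are at least $-1$.

Order these $2L^2$ functions first by decreasing $e$, then by increasing $a$, then by increasing $\ell$. Each listed point of a function lies on or below the preceding function, so the sequence decreases. Apply Lemma 5.1 to $C(j)=j+E(j)$, with $b=1$ and a Lipschitz rule $g_O$.

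Since $a<L+1\le a+\ell$, task $L+1$ has load $2+1/\ell$. Its speed thus alternates between

$$g_O(2+1/L)=:\bar v+\gamma_0\quad\text{and}\quad g_O(2+1/(L+1))=:\bar v-\gamma_0 .$$

Build a second copy with the first polygon omitted. Call task $L+1$ of the two copies $Y_0^+$ and $Y_0^-$. In isolation, their prices on $[0,\tau]$, where $\tau=2L^2-2$, are

$$\bar vt\pm\gamma_0w_0(t). \tag{5}$$

Here $w_0$ consists of $L^2-1$ consecutive positive *tents* of height $H_0=1$. A tent starts and ends at zero and has slopes $\pm1$.

**Step 2: the target waves.** For $d=1,\dots,K$, divide $[H_{d-1}/3,\,2H_{d-1}/3]$ into $2r$ cells of length $H_d=H_{d-1}/(6r)$. Let $\psi_d$ equal $+1,-1,+1,\dots,-1$ on these cells, in increasing order, and zero elsewhere. Define

$$w_d(t)=\int_0^t\psi_d(w_{d-1}(t'))\,dt'.$$

Each positive tent of $w_{d-1}$ produces $r$ positive tents of height $H_d$ on its way up, and $r$ negative ones on its way down. At all other times $w_d=0$. Thus $w_K$ has $(L^2-1)r^K$ positive tents.

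Let $A_d$ and $A'_d$ be the multisets of upward and downward jump locations of $\psi_d$, counted by jump size. Each has $2r$ elements. Away from these locations,

$$\psi_d(w)=\#\{\theta\in A_d:\theta<w\}-\#\{\theta\in A'_d:\theta<w\}. \tag{6}$$

The wave $w_{d-1}$ takes a value in $A_d\cup A'_d$ only finitely often.

**Step 3: teams and followers.** Put $B=2L+1$ and $x^*=2+2/B$. For each $d\in\{1,\dots,K\}$, create two *teams* $Y_d^\pm$. A team has $B$ identical tasks and $2B+2$ robots with utility zero for those tasks. Its tasks use a rule $g_R$ that is affine near $x^*$, with slope $\kappa>0$ and $g_R(x^*)=\bar v$. Set $\beta=\kappa/B$ and $\gamma_d=\bar v\beta\varepsilon^d$.

The teams and the two tasks $Y_0^\pm$ are called *drivers*. In each driver, designate one robot as its *link*. For $Y_0^\pm$ this is the dedicated robot, whose utility we take to be zero.

A *follower* $f$ of *mass* $\mu_f$ is a task with one dedicated robot and the linear rule $(x-1)^+/\mu_f$. To *attach* $f$ to a driver $X$ with offset $\alpha_{fX}\ge0$, give the link of $X$ utility $-\alpha_{fX}$ for $f$. All unspecified utilities are $-\infty$.

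A *depth-$d$ follower from $X$ to $Y$ with threshold $\theta$* has mass $\varepsilon^d$. It is attached to $X$ and $Y$ with offsets

$$\alpha_{fX}=\gamma_{d-1}\max\{\theta,0\},\qquad \alpha_{fY}=\gamma_{d-1}\max\{-\theta,0\}.$$

For each $d\in\{1,\dots,K\}$, add the following.

- For each $\theta\in A_d$, a depth-$d$ follower from $Y_{d-1}^+$ to $Y_d^+$ with threshold $\theta$.
- For each $\theta\in A'_d$, a depth-$d$ follower from $Y_{d-1}^-$ to $Y_d^+$ with threshold $-\theta$.
- The same two families leading to $Y_d^-$, with $A_d$ and $A'_d$ exchanged.
- For each of $Y_d^\pm$, *ballast*: followers attached to that team alone, with offset zero and total mass $2r\sum_{1\le d'<d}\varepsilon^{d'}$.

The number of ballast followers will not depend on $\varepsilon$. By symmetry and uniqueness, all tasks of a team $Y$ have one price $p_Y$.

**Step 4: followers track their drivers.** We claim that, for small $\varepsilon$,

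$$p_f=\max_X\{p_X-\alpha_{fX}\}\quad\text{on }[0,\tau], \tag{7}$$

where $X$ ranges over the drivers to which $f$ is attached. Both sides start at zero, and the right side is nondecreasing. If the left side is larger, no link prefers $f$, so $p_f$ does not move. Hence the left side never exceeds the right.

For the reverse inequality, let $Z$ be the maximum of $p_X-\alpha_{fX}-p_f$ over all attached pairs. Suppose that $Z>0$ at a time of differentiability, and take a maximizing pair $(X,f)$. The link of $X$ then puts all its weight on followers $f'$ for which $(X,f')$ is also maximizing. One of them receives weight bounded below independently of $\varepsilon$, so its speed is $\Omega(1/\varepsilon)$. Driver speeds are $O(1)$, since loads are at most $n$. Thus $\dot Z<0$. As $Z(0)=0$, this proves (7).

By (7), follower speeds are $O(1)$. A follower therefore draws total weight $\mu_f\dot p_f=O(\varepsilon)$ from the links. It follows that each oscillator traces an $O(\varepsilon)$-path of its isolated market. By Lemma 4.2, (5) remains valid up to $O(\varepsilon)$.

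**Step 5: teams reproduce the waves.** Say that $Y$ *leads* $f$ if it is the unique maximizer in (7). The link of $Y$ can put weight on $f$ only when $p_f=p_Y-\alpha_{fY}$. At almost every such time, $\dot p_f=\dot p_Y$. This weight is therefore $\xi_f\mu_f\dot p_Y$, where $\xi_f=1$ if $Y$ leads $f$, $\xi_f=0$ if another driver does, and $\xi_f\in[0,1]$ at a tie.

For a team $Y$, put $\sigma_Y=\sum_f\xi_f\mu_f=O(\varepsilon)$. Its tasks have equal positive speeds, so each has load $x^*-\sigma_Y\dot p_Y/B$. Thus $\dot p_Y=\bar v-\beta\sigma_Y\dot p_Y$, or

$$\dot p_Y=\frac{\bar v}{1+\beta\sigma_Y}. \tag{8}$$

Let $\sigma^*=2r\sum_{d=1}^K\varepsilon^d$ and $v^*=\bar v/(1+\beta\sigma^*)$. For $Y=Y_d^\pm$, $0\le d\le K$, define

$$z_Y(t)=\frac{p_Y(t)-v^*t}{\gamma_d}.$$

For $d\ge1$, let $\nu_Y$ be the sum of $\xi_f$ over the $4r$ depth-$d$ followers attached to $Y$. The ballast cancels the lower powers of $\varepsilon$, giving

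$$\sigma^*-\sigma_Y=\varepsilon^d(2r-\nu_Y)+O(\varepsilon^{d+1}).$$

By (8),

$$\dot z_Y=2r-\nu_Y+O(\varepsilon). \tag{9}$$

In particular, $z_Y$ is bounded on $[0,\tau]$ independently of $\varepsilon$.

We show by induction that $z_{Y_d^\pm}\to\pm w_d$ uniformly as $\varepsilon\to0$. For $d=0$, use Step 4 and $v^*=\bar v+O(\varepsilon)$. For $d\ge1$, consider a depth-$d$ follower from $X$ to $Y$ with threshold $\theta$. It is led by $Y$ when

$$z_X<\theta+(\gamma_d/\gamma_{d-1})z_Y=\theta+O(\varepsilon),$$

and by $X$ when the opposite strict inequality holds. So, at almost every time, the induction hypothesis gives

$$\nu_{Y_d^+}\to\#\{\theta\in A_d:\theta>w_{d-1}\}+\#\{\theta\in A'_d:\theta<w_{d-1}\}.$$

By (6), $2r-\nu_{Y_d^+}\to\psi_d(w_{d-1})$. Exchanging $A_d$ and $A'_d$ gives the opposite sign for $Y_d^-$. Integrating (9) and using dominated convergence completes the induction.

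Fix $\varepsilon$ so that $|z_{Y_K^+}-w_K|<H_K/2$ on $[0,\tau]$. Then $z_{Y_K^+}$ is not affine on any positive tent of $w_K$, so the flow changes velocity inside each one. It therefore makes at least

$$(L^2-1)\,r^K \tag{10}$$

escalations.

**Step 6: counting robots and rules.** Apart from the ballast, there are $O(K(L+r))$ robots with an absolute constant, and no more tasks than robots.

For part 1, take $r=L$. Make the ballast of a team $Y_d^\pm$ from $2r$ followers of each mass $\varepsilon^{d'}$, $d'<d$. The followers then use $K$ rules in total. Since

$$2+\frac1{L+1}<x^*<2+\frac1L,$$

we may take $g_O=g_R$ to be one piecewise linear rule with values $1,2,3$ at these three points, affine near $x^*$. There are $k=K+1$ rules. For fixed $K$ there are $O(L)$ robots, and (10) is $\Omega(L^{k+1})$.

For part 2, keep the same ballast but use $g_O(x)=(x-1)^+$ and $g_R(x)=\bar v(x-1)^+/(x^*-1)$. Now $k=K+2$, and (10) is $\Omega(L^k)$. Theorem 5.1 covers $k=1$ in part 1 and $k\le2$ in part 2.

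For part 3, use these linear rules with $L=r=2$, and make each nonzero ballast a single follower. There are $O(K)$ robots and at least $3\cdot2^K$ escalations.

Adding isolated robot–task pairs gives every sufficiently large $n$. This proves Theorem 5.2. ∎

## VI. Decentralization with Discrete Bids

Real robots do not divide their demand continuously. Consider instead the approximate auction of [6], run in rounds with increment $\eta>0$. Initially all prices are zero and all robots are unassigned.

**Algorithm VI.1** ROUND

Each robot that is unassigned at the start of the round acts once, in any order:

1. Select any preferred choice $j$ at the current prices.
2. If $j$ has a holder, unassign that robot and raise the price of $j$ by $\eta$.
3. Become the holder of $j$.

***Theorem** 6.1:* Let $p$ be the flow for the common rule $(x-1)^+$, and let $q^s$ be the auction prices after $s$ rounds. For all utilities and all $s$,

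$$\|q^s-p(s\eta)\|_\infty\le n^2\eta .$$

*Proof:* Set $q(s\eta)=q^s$ and interpolate linearly. For each round, place every robot on the task that it holds at the start, or else on the task that it selects during the round. Let $y$ be the resulting loads. Counting evictions gives $\dot q_j=(y_j-1)^+$. Also, $q_j>0$ implies $y_j\ge1$, as in (2).

Throughout the round, each robot's task is within $n\eta$ of its best profit margin. For a bidder, the task is optimal at an intermediate price vector, and the total price increase in the round is at most $n\eta$. For a holder, the task starts within $\eta$ of optimal, and at most $n-1$ bids follow.

Put $e=q-p$, fix $\zeta>n\eta$, and define

$$W(t)=\max_{|S|\le n}\Bigl\{\sum_{j\in S}e_j(t)-\zeta\sum_{a=1}^{|S|}(n-a+1)\Bigr\}.$$

Then $W(0)=0$. Let $S$ be a nonempty maximizer at a time of differentiability. Comparing it with sets that differ by one task gives

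$$e_j\ge\zeta(n-|S|+1)>0\quad(j\in S),\qquad e_l\le\zeta(n-|S|)\quad(l\notin S).$$

When $|S|=n$, the second inequality holds because at most $n$ coordinates of $q$ are positive.

Let $x$ be the split from Algorithm IV.1. If a robot were on $j\in S$ under $y$ and had weight on $l\notin S$ under $x$, its two preference inequalities would give $e_j-e_l\le n\eta<\zeta$. This is impossible, so $y(S)\le x(S)$. Since $y_j\ge1$ on $S$,

$$\dot W=\sum_{j\in S}(y_j-1)-\sum_{j\in S}(x_j-1)^+\le0 .$$

If the empty set is a maximizer, then $\dot W=0$. Hence $W$ stays zero, and $e_j\le n\zeta$ for every $j$. The same argument applies to $p-q$, using (2). Letting $\zeta$ decrease to $n\eta$ finishes the proof. ∎

A price war in this auction may last arbitrarily many rounds. Up to $n^2$ increments per price, however, its entire history is a polygonal path with at most $n(n-1)/2$ segments.

## VII. Robots That Take Several Tasks

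Now give robot $i$ a nondecreasing gross substitutes valuation $f_i:2^T\to\mathbb R$ with $f_i(\emptyset)=0$, and allow any $m$. Let $D_i(p)$ be the set of bundles $I$ that maximize $f_i(I)-p(I)$. A split gives each robot a distribution on $D_i(p)$. The load $x_j$ is the expected number of robots that take $j$, and Definition 3.3 is unchanged.

We use three standard facts.

- (a) For bundles $I,J$ and $j\in I\setminus J$, we have $f_i(I)+f_i(J)\le f_i(I-j+l)+f_i(J+j-l)$, where $l$ is either absent or some element of $J\setminus I$ [9].
- (b) Given a chain of sets, one bundle $I\in D_i(p)$ minimizes $|I\cap S|$ for all $S$ in the chain simultaneously. This is the greedy property of generalized polymatroids [16].
- (c) Walrasian equilibria exist [12]. Their price vectors are the minimizers over $p\geq0$ of $\mathcal L(p)=p(T)+\sum_i\max_I\{f_i(I)-p(I)\}$ [2], [7].

***Theorem** 7.1:* With a common rule, the flow is unique and reaches the minimal Walrasian prices after at most $(n-1)m(m+1)/2$ escalations.

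*Proof:* We first replace the preference argument in Lemma 4.2. Suppose that $\Delta=\max_j(q_j-p_j)>0$, with maximizing set $S$. We claim that $|I\cap S|\le|J\cap S|$ for all $I\in D_i(q)$ and $J\in D_i(p)$.

Take a counterexample with $|I\setminus J|$ smallest, and apply (a) to some $j\in(I\setminus J)\cap S$. The exchange raises the sum of the two profits by at least $\Delta-(q_l-p_l)$, or by at least $\Delta$ if $l$ is absent. Optimality forces $l\in S$ and $I-j+l\in D_i(q)$. This is a smaller counterexample, so the claim holds.

As before, $\dot\Delta\le0$ whenever $\Delta>0$ for two $0$-paths. This proves uniqueness, and shows that the flow stays below every Walrasian price vector.

At each step, choose a split minimizing $\sum_j\int_0^{x_j}g$, and let $v$ be its velocity. Each robot then uses only demanded bundles that minimize

$$v(I)=\int_0^\infty|I\cap S_\lambda|\,d\lambda,\qquad S_\lambda=\{j:v_j>\lambda\}.$$

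These bundles remain demanded for a positive time. Move until one of them ties with a bundle of smaller $v$-value. If $v\ne0$, this must happen, because the empty bundle is available.

Define $c_p(S)=\sum_i\min_{I\in D_i(p)}|I\cap S|$. Then (3) holds, and (b) gives (4). At the end of a step, some robot uses a bundle that no longer minimizes $v(I)$. By the integral formula, the first inequality of (3) is then strict at $S_\lambda$ for an interval of values of $\lambda$. Lemma 4.3 and the distinctness of signatures follow as before. Signatures now satisfy $1\le|S|\le m$ and $|S|<c\le n|S|$, which gives the stated count.

At the final prices $p$, all loads are at most 1. For any Walrasian $p^*$ we have $p\le p^*$, and hence

$$\mathcal L(p^*)\ge\mathcal L(p)+\sum_j(1-x_j)(p_j^*-p_j)\ge\mathcal L(p).$$

By (c), $p$ is Walrasian, and it is therefore the minimal Walrasian price vector. ∎

## VIII. Discussions and Future Work

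(1) The results describe the path that uncoordinated prices take. They do not give a faster assignment algorithm, and the number of rounds of Algorithm VI.1 still depends on the utilities. A merchant remains useful because it can traverse a long segment in one step.

(2) For a fixed number $k\ge2$ of linear rules, our bounds leave a gap between $\Omega(n^k)$ and $O(n^{k+1})$. The matching construction needs one nonlinear rule.

(3) The exponential example uses linear rules with widely separated slopes. We do not know whether superpolynomial behavior is possible when all slopes lie within a constant factor of one another.

## IX. Conclusions

We studied price escalation in which every task responds only to its own load. The process has the following features.

i.) *Groups without a merchant:* Under one common rule, it reaches an optimal assignment after at most $n(n-1)/2$ escalations, and this bound is exact.

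ii.) *A cost for different rules:* The worst case is $\Theta(n^{k+1})$ for a fixed number $k$ of rules, and $2^{\Theta(n)}$ when their number is unrestricted.

iii.) *A discrete realization:* For the rule $(x-1)^+$, a round-robin auction follows the same path to within $n^2$ price increments, whatever the utilities.
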